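\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcolumntype{L}{>{\raggedright\arraybackslash}X}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Qm}{\mathbb{Q}_m}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CW}{\hat\tau_{\mathrm{CW}}}
\newcommand{\ACW}{\hat\tau_{\mathrm{ACW}}}
\newcommand{\OM}{\hat\tau_{\mathrm{OM}}}
\newcommand{\OMR}{\hat\tau_{\mathrm{OM+RWD}}}

\title{\bf A Short Proof of Double Robustness and Asymptotic Normality
for Calibration-Weighted AUC Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The area under the ROC curve (AUC) of a biomarker depends on the population
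in which it is measured. Liu, Mao and Wang estimate it for a target
population by calibration weighting. Their main theorem says that an
augmented estimator is asymptotically normal about the target AUC if either
the weights or the outcome model is correct. We give a one-page proof under
conditions implied by theirs. It uses two exact identities and one
second-moment calculation, and needs no preliminary consistency theory. Their
consistency theorem for the unaugmented estimator follows from a comparison
of entropies, without the Lagrange multiplier. The proof also exposes a
covariance term missing from the published variance. This term vanishes for a
correct outcome model fitted by maximum likelihood, but an explicit example
shows that it cannot be dropped in general. Finally, we verify the
equicontinuity hypothesis for smooth working models using Markov's
inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

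A continuous biomarker is commonly judged by its AUC, the chance that a case
has a higher value than a control \citep{Bamber1975}. This number changes
with the case mix, so a validation study speaks directly only about the
population that it sampled. \citet{Liu2025} carry the AUC over to a target
population by entropy balancing \citep{Hainmueller2012}. Their calibration
weighting (CW) estimator needs only target moments. Their augmented (ACW)
estimator adds a model for the biomarker and patient-level real-world data
(RWD). Their Theorem~1 gives the consistency of CW. Their main result,
Theorem~2, gives the doubly robust asymptotic normality of ACW.

The existing argument makes two passes. It first proves consistency of the
component estimators, through identification theorems and uniform laws for
U-processes taken from \citet{Li2023}; \citet{Steingrimsson2024} work with
similar conditions. It then treats each component as the root of an
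estimating equation and expands that root, following \citet{Rotnitzky2006}.
The closest later work is \citet{Mao2026}, who transports pairwise treatment
effects. He obtains double robustness from an exact bias identity, and his
inference accounts for both samples and for the fitted nuisance parameters.
His setting has known treatment probabilities, a bounded density ratio, and
smooth or cross-fitted working models, so it does not contain the theorem
considered here.

Our first contribution is a proof in one pass (Table~\ref{tab:route}). ACW is
a sum of two ratios. Each ratio can be linearized directly about its
population value, without knowing beforehand that it converges, and a
one-line identity shows that the two population values add up to the target
AUC. For CW, we compare the entropy of the optimal weights with that of one
explicit competitor. The only outside results used are the ordinary law of
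large numbers, the ordinary central limit theorem, and Pinsker's inequality.

Our second contribution is a correction. \citet{Liu2025} add the variances of
the two ratios on the ground that they are independent, but both contain the
same fitted outcome model. \emph{The variance formula as printed is false in
general}, as Section~\ref{sec:example} shows. We prove the theorem under its
original hypotheses with the covariance restored, and we recover the printed
formula for a correct outcome model fitted by maximum likelihood.

\begin{table}[ht]
\centering\small
\caption{Steps of the existing proofs and their replacements}
\label{tab:route}
\begin{tabularx}{\textwidth}{@{}lLL@{}}
\toprule
\textbf{Task} & \textbf{\citet{Liu2025}} & \textbf{This paper}\\
\midrule
Consistency of CW & M-estimation of the multiplier
 & Entropy comparison \eqref{eq:entropy}\\
\addlinespace
Linearization & Expansion of an implicit root whose consistency is needed
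 first & Ratio identity \eqref{eq:ratio}\\
\addlinespace
Double robustness & Identification theorems, uniform laws, component
 consistency, and two separate limit calculations
 & Bias identity \eqref{eq:bias}\\
\bottomrule
\end{tabularx}
\end{table}

Several ingredients are borrowed. Lemma~\ref{lem:pair} is the projection of
\citet{Hoeffding1948}, reproved here, and expanding a U-statistic in an
estimated parameter goes back at least to \citet{Randles1982}. Identity
\eqref{eq:bias} is the usual product form of a doubly robust bias; it is a
self-normalized counterpart of Lemma~1 of \citet{Mao2026}. Reading entropy
balancing as an information projection is due to \citet{Csiszar1975} and
\citet{Haberman1984}; see \citet{Zhao2017} for the M-estimation approach. Our
competitor is a bounded variant of the linear weights of \citet{Deville1992}.
The orthogonality behind Proposition~\ref{prop:mle} is that of
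\citet{Pierce1982}.

Section~\ref{sec:setup} fixes the notation and assumptions.
Section~\ref{sec:methods} defines the estimators and states the results.
Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion}
concludes. All proofs are in the Supplementary Material below.

\section{Basic Setup}\label{sec:setup}

\subsection{Data and Notation}

Let $Z=(X,D,Y)$ consist of covariates, a binary response and a biomarker, and
let $S$ indicate selection into the validation cohort. Write $Q$ for the
target law of $Z$ and $P$ for its law given $S=1$. The cohort $\mathcal V$ is
an i.i.d.\ sample of size $n$ from $P$. The RWD $\mathcal R$ is an
independent i.i.d.\ sample of size $m$ from $Q$, in which $Y$ is not
recorded. We let $n\to\infty$ with $n/m\to\rho\in[0,\infty)$.

We write $Pf$ and $Qf$ for expectations, and $\Pn f$ and $\Qm f$ for the
corresponding sample means. A prime marks the second member of a pair. For a
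kernel $f(Z,Z')$, let $\U_1f$ and $\U_2f$ be its averages over ordered pairs
of distinct subjects in $\mathcal V$ and in $\mathcal R$. Let $\E_1f$ and
$\E_2f$ be its expectations under $P\otimes P$ and $Q\otimes Q$. Estimated
parameters are held fixed inside these expectations. A dot denotes a
derivative in the parameter, and gradients are row vectors.

\subsection{Estimand and Assumptions}

Put $I=\mathbb I(Y>Y')$ and $\pi_S(X)=\Pr(S=1\mid X)$. The estimand is
\[
\tau_0=\E_2(I\mid D=1,D'=0).
\]
The assumptions are those of \citet{Liu2025}.

\begin{assumption}\label{as1}
$\pi_S(X)>0$ almost surely, and $\Pr(D=1\mid X,S=1)$ lies strictly between
$0$ and $1$ with positive probability.
\end{assumption}
\begin{assumption}\label{as2}
$\E(D\mid X,S)=\E(D\mid X)$.
\end{assumption}
\begin{assumption}\label{as3}
$Y$ and $S$ are independent given $(X,D)$.
\end{assumption}

Because $D$ is binary, Assumptions~\ref{as2} and~\ref{as3} give
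$\Pr(S=1\mid Z)=\pi_S(X)$. Bayes' rule then yields
\begin{equation}\label{eq:density}
\frac{dQ}{dP}=\frac{\Pr(S=1)}{\pi_S(X)}.
\end{equation}
Hence both response classes have positive probability under both laws, and
the function
\[
p(x,x')=\Pr(Y>Y'\mid X=x,\ X'=x',\ D=1,\ D'=0)
\]
is the same under $P$ and $Q$.

\section{Methods}\label{sec:methods}

\subsection{Calibration Weighting}

Let $g(X)$ be a vector of balancing functions with finite target mean
$\mu=Qg$, and let $\tilde g$ be the value supplied for $\mu$. Constant and
affinely redundant coordinates of $g$ add no constraint and are deleted, so
no nonzero linear combination of $g$ is almost surely constant. Call a
probability vector $q$ \emph{feasible} if $\sum_iq_ig(X_i)=\tilde g$. The
calibration weights $\hat q$ minimize $\sum_iq_i\log q_i$ over feasible $q$,
and
\[
\CW=\frac{\sum_{i\ne j}\hat q_i\hat q_jD_i(1-D_j)\,\mathbb I(Y_i>Y_j)}
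         {\sum_{i\ne j}\hat q_i\hat q_jD_i(1-D_j)}.
\]

\begin{assumption}\label{as4}
$\log\pi_S(X)$ is an affine function of $g(X)$.
\end{assumption}

\begin{theorem}\label{thm:cw}
Suppose that Assumptions~\ref{as1}--\ref{as4} hold and that
$\tilde g\to\mu$ in probability. Then $\hat q$ exists with probability
tending to one, and $\CW\to\tau_0$ in probability.
\end{theorem}

The proof is in Section~\ref{app:cw}. It needs no bound on the weights and no
moment beyond the one that defines $\mu$.

\subsection{Augmented CW}

In dual form, $\hat q_i\propto w_{\hat\lambda}(X_i)$, where
$w_\lambda=\exp(\lambda^\top g)$ and $\hat\lambda$ solves
$\Pn\{w_\lambda(g-\tilde g)\}=0$. A working model for $Y$ given $(X,D)$,
fitted to $\mathcal V$, supplies a probability $p_\beta(x,x')$ in place of
$p(x,x')$. The vector $\beta$ includes any variance parameters. For a normal
model with mean $M(x,d;\beta)$ and class variances $\sigma_d^2$,
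\begin{equation}\label{eq:normal}
p_\beta(x,x')=\Phi\left(\frac{M(x,1;\beta)-M(x',0;\beta)}
{\sqrt{\sigma_0^2+\sigma_1^2}}\right).
\end{equation}

With $\theta=(\lambda,\beta)$, define the kernels
\begin{align*}
a_{1,\theta}&=w_\lambda(X)w_\lambda(X')D(1-D'), & k_{1,\theta}&=I-p_\beta(X,X'),\\
a_{2,\theta}&=D(1-D'), & k_{2,\theta}&=p_\beta(X,X'),
\end{align*}
and, for $r=1,2$, the sample and population ratios
\[
T_r=\frac{\U_r(a_{r,\hat\theta}k_{r,\hat\theta})}{\U_ra_{r,\hat\theta}},
\qquad
t_r(\theta)=\frac{\E_r(a_{r,\theta}k_{r,\theta})}{\E_ra_{r,\theta}}.
\]
In the notation of \citet{Liu2025}, $T_1=\CW-\OM$ and $T_2=\OMR$. Thus
\[
\ACW=T_1+T_2.
\]

Let $\theta^*=(\lambda^*,\beta^*)$ be the limit of $\hat\theta$. We use three
regularity conditions. \emph{All three follow from the hypotheses of
Theorem~2 of \citet{Liu2025}}, as Section~\ref{app:conditions} checks.
\begin{itemize}
\item[(C1)] For $r=1,2$ and for $f=a_r$ and $f=a_rk_r$, the map
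$\theta\mapsto\E_rf_\theta$ is differentiable at $\theta^*$, and
$(\U_r-\E_r)(f_{\hat\theta}-f_{\theta^*})=o_p(n^{-1/2})$.
\item[(C2)] $\hat\theta-\theta^*=\Pn\xi+\Qm\eta+o_p(n^{-1/2})$, where $\xi$
and $\eta$ have mean zero and finite variance under $P$ and $Q$,
respectively.
\item[(C3)] $Pw_{\lambda^*}^2<\infty$.
\end{itemize}
The original hypotheses give $\eta=0$. We allow $\eta\neq0$ to accommodate
target moments estimated from $\mathcal R$.

Evaluate $a_r$, $k_r$, $t_r$ and $\dot t_r$ at $\theta^*$. Put
$u_r=\E_ra_r>0$ and $f_r=a_r(k_r-t_r)$, and let
\[
\ell_r(z)=u_r^{-1}\,\E_r\{f_r(z,Z')+f_r(Z',z)\}.
\]
The contributions of the two samples to $T_1$ and to $T_2$ will be
\[
(\psi_1,\chi_1)=(\ell_1+\dot t_1\xi,\ \dot t_1\eta),
\qquad
(\psi_2,\chi_2)=(\dot t_2\xi,\ \ell_2+\dot t_2\eta).
\]
Their variances and covariance are
\[
v_r=P\psi_r^2+\rho\,Q\chi_r^2,
\qquad
\kappa=P(\psi_1\psi_2)+\rho\,Q(\chi_1\chi_2).
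\]

\begin{theorem}\label{thm:acw}
Suppose that Assumptions~\ref{as1}--\ref{as3} and {\rm(C1)--(C3)} hold, and
that at least one of the following is true:
\begin{itemize}
\item[\rm(a)] the outcome model is correct, in the sense that
$p_{\beta^*}=p$ almost surely;
\item[\rm(b)] the weights are correct, in the sense that
$w_{\lambda^*}\propto1/\pi_S$.
\end{itemize}
Then $\ACW-\tau_0=\Pn(\psi_1+\psi_2)+\Qm(\chi_1+\chi_2)+o_p(n^{-1/2})$, and
\[
\sqrt n\,(\ACW-\tau_0)\ \xrightarrow{d}\ N(0,\ v_1+v_2+2\kappa).
\]
\end{theorem}

The proof is in Section~\ref{app:acw}. The published variance is $v_1+v_2$,
once the factor $\rho$ is made explicit and the second ratio is centered at
its own limit $t_2$. Indeed, the functions $\phi_1/u_1$ and $\phi_2/u_2$ of
\citet{Liu2025} are $\psi_1$ and $\psi_2+\chi_2$. Their formula is therefore
valid exactly when $\kappa=0$.

\begin{remark}\label{rem:mean}
\citet{Liu2025} word (a) as correctness of the conditional mean. They do so
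after postulating a parametric law for $Y$ given $(X,D)$, and their proof
uses the condition in the form (a). A correct mean alone does not even give
consistency; see Section~\ref{app:mean}.
\end{remark}

\subsection{Practical Guidance}

The equicontinuity in (C1) need not be assumed when the working model is
smooth.

\begin{proposition}\label{prop:smooth}
Assume {\rm(C2)} and {\rm(C3)}. Condition {\rm(C1)} holds if each of its
kernels is continuously differentiable on a ball $B$ about $\theta^*$, with
$\E_r\sup_B|\dot f_\theta|<\infty$. For the normal model \eqref{eq:normal}
with positive limiting variances and continuously differentiable $M$, it
suffices that
\[
P\{\bar w(1+|g|+H)\}<\infty\quad\text{and}\quad QH<\infty,
\qquad\text{where }\bar w=\sup_Bw_\lambda,\quad H=\sup_B|\dot M|.
\]
\end{proposition}

The next result identifies a case in which the published variance can be used
unchanged.

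\begin{proposition}\label{prop:mle}
Under the conditions of Theorem~\ref{thm:acw}, suppose that the working
family contains the true law of $Y$ given $(X,D)$, at $\beta^*$. Let its
score $s$ satisfy $\E(s\mid X,D)=0$, with $J=Pss^\top$ finite and
nonsingular. Suppose that $\E_1(a_1p_\beta)$, written as an integral of
$a_1I$ against the model densities, can be differentiated under the integral
sign at $\beta^*$. If $\hat\beta$ has the maximum likelihood influence
function $J^{-1}s$, then $\kappa=0$.
\end{proposition}

This covers a correct normal model fitted by least squares under the moment
conditions of Proposition~\ref{prop:smooth}, because the degrees-of-freedom
correction changes $\hat\sigma_d^2$ by only $O_p(1/n)$. Both propositions are
proved in Section~\ref{app:props}.

\section{An Analytic Example}\label{sec:example}

\subsection{Setup}

Let $P=Q$, and let $X$, $D$ and $Y$ be independent. Take $X$ uniform on
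$\{-1,1\}$, $D$ uniform on $\{0,1\}$, and $Y$ standard logistic with
distribution function $F$. Put $g(X)=X$ and $\tilde g=0$. The working model
is logistic with mean $\mu_d$ and variance $\sigma_d^2$ in class $d$, fitted
by the class means and residual variances.

Assumptions~\ref{as1}--\ref{as4} hold, and so do both (a) and (b). The
regularity conditions of \citet{Liu2025}, listed in
Section~\ref{app:conditions}, hold as well. The estimating functions are
smooth and have all moments. Moreover, each kernel is a finite sum of fixed
bounded kernels multiplied by smooth functions of the parameters, so
equicontinuity follows from Lemma~\ref{lem:pair}.

\subsection{Results}

Here $p_\beta$ does not depend on the covariates. Hence $t_2(\theta)=p_\beta$,
$t_1(\theta)=1/2-p_\beta$, and $\chi_1=\chi_2=0$. By symmetry, $p_\beta=1/2$
whenever $\mu_1=\mu_0$, so its derivatives in the variances vanish at
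$\beta^*$. Its derivative in $\mu_1-\mu_0$ is $\int(F')^2=1/6$. The
difference of class means has influence function $2(2D-1)Y$. Therefore
\[
\ell_1=2(2D-1)\{F(Y)-\tfrac12\},\qquad
\psi_2=\tfrac13(2D-1)Y,\qquad
\psi_1=\ell_1-\psi_2 .
\]
The logistic law has $\operatorname{Var}F(Y)=1/12$,
$\operatorname{Var}Y=\pi^2/3$ and
$\operatorname{Cov}\{F(Y),Y\}=\frac12\int F(1-F)=1/2$. This gives
$\kappa=1/3-\pi^2/27<0$ and
\[
v_1+v_2+2\kappa=\frac13,
\qquad\text{whereas}\qquad
v_1+v_2=\frac{2\pi^2}{27}-\frac13\approx0.398 .
\]
As a check, $\OM=\OMR$ exactly, so $\ACW=\CW$, and $1/3$ is the familiar null
variance of the Mann--Whitney statistic with two equal groups. The published
formula is about $19\%$ too large.

Using the normal model \eqref{eq:normal} on the same data does not remove the
discrepancy. Condition (b) still holds, the slope $1/6$ becomes
$\sqrt3/(2\pi^{3/2})$, and $\kappa=(\sqrt{3/\pi}-1)/\pi\ne0$.

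\section{Conclusion and Discussion}\label{sec:conclusion}

The large-sample behavior of ACW follows from linearizing two ratios and
adding the results. Adding the expansions, rather than the limit laws, keeps
track of the outcome model that the ratios share. The simulations of
\citet{Liu2025} use bootstrap standard errors, so they do not depend on the
formula corrected here.

The proof of Theorem~\ref{thm:acw} never uses the exponential form of
$w_\lambda$. Replacing it by an inverse sampling probability gives the same
theorem for the augmented inverse probability estimator. Step~1 alone, with
$k=I$ or $k=p_\beta$, gives the asymptotic normality of each of the four
unaugmented estimators about its population ratio, under the corresponding
versions of (C1)--(C3). Pooled records with random $S$ can also be treated as
a single i.i.d.\ sample, by inserting the factors $SS'$ and $(1-S)(1-S')$
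into $a_1$ and $a_2$.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Section~\ref{app:main} proves the two theorems. The main theorem needs only
Sections~\ref{app:pair} and~\ref{app:acw}. Section~\ref{app:extra} concerns
the hypotheses and the variance formula.

\section{Technical Details of the Main Results}\label{app:main}

\subsection{Averages over Pairs}\label{app:pair}

\begin{lemma}\label{lem:pair}
Let $Z_1,\dots,Z_n$ be i.i.d., and let
$\U f=\{n(n-1)\}^{-1}\sum_{i\ne j}f(Z_i,Z_j)$. Put
$f_L(z)=\E f(z,Z')$ and $f_R(z)=\E f(Z',z)$. If $\E f^2<\infty$, then
\[
\U f-\E f=\frac1n\sum_{i=1}^n\{f_L(Z_i)+f_R(Z_i)-2\E f\}+O_p(1/n).
\]
If only $\E|f|<\infty$, then $\U f\to\E f$ in probability.
\end{lemma}

\begin{proof}
The remainder is $\U e$, where $e(z,z')=f(z,z')-f_L(z)-f_R(z')+\E f$.
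Integrating $e$ over either argument gives zero, so $e(Z_i,Z_j)$ and
$e(Z_k,Z_l)$ are uncorrelated unless $\{i,j\}=\{k,l\}$. Hence
$\E(\U e)^2\le2\E e^2/\{n(n-1)\}$. For the last claim, apply the first to the
truncation $f_K=f\,\mathbb I(|f|\le K)$, and note that
$\E|(\U-\E)(f-f_K)|\le2\E|f-f_K|\to0$ as $K\to\infty$.
\end{proof}

\subsection{Proof of Consistency}\label{app:cw}

For probability vectors $q$ and $q^\circ$, write
$\KL(q\|q^\circ)=\sum_iq_i\log(q_i/q^\circ_i)$. Pinsker's inequality states
that $(\sum_i|q_i-q^\circ_i|)^2\le2\KL(q\|q^\circ)$
\citep[Lemma~11.6.1]{Cover2006}.

\begin{proof}[Proof of Theorem~\ref{thm:cw}]
Let $w=dQ/dP$, and let $q^\circ_i=w(X_i)/\sum_jw(X_j)$ be the oracle weights.
By the law of large numbers, $\sum_iq^\circ_if(X_i)\to Qf$ for every
$Q$-integrable $f$. By \eqref{eq:density} and Assumption~\ref{as4},
$\log q^\circ_i$ is affine in $g_i=g(X_i)$, so $\sum_iq_i\log q^\circ_i$ is
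the same for all feasible $q$. Thus $\hat q$ also minimizes
$\KL(q\|q^\circ)$, and it suffices to find one feasible $q$ close to
$q^\circ$.

Put $b_i=(g_i-\mu)/(1+|g_i-\mu|)$ and $\bar b=\sum_iq^\circ_ib_i$. Then
\[
C_n=\sum_iq^\circ_ig_i(b_i-\bar b)^\top\ \longrightarrow\
Q\,\frac{(g-\mu)(g-\mu)^\top}{1+|g-\mu|},
\]
which is positive definite. Hence
$c=C_n^{-1}(\tilde g-\sum_iq^\circ_ig_i)=o_p(1)$. The numbers
$q_i=q^\circ_i\{1+(b_i-\bar b)^\top c\}$ sum to one, satisfy
$\sum_iq_ig_i=\tilde g$, and obey $|q_i/q^\circ_i-1|\le2|c|$. When $|c|<1/2$,
the vector $q$ is therefore feasible, $\hat q$ exists by compactness, and
\begin{equation}\label{eq:entropy}
\Bigl(\sum_i|\hat q_i-q^\circ_i|\Bigr)^2
\le2\KL(\hat q\|q^\circ)\le2\KL(q\|q^\circ)\le2\log(1+2|c|)=o_p(1).
\end{equation}

Since $\sum_{i,j}|\hat q_i\hat q_j-q^\circ_iq^\circ_j|
\le2\sum_i|\hat q_i-q^\circ_i|$, Lemma~\ref{lem:pair} gives, for every
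bounded kernel $f$,
\[
\sum_{i\ne j}\hat q_i\hat q_jf(Z_i,Z_j)
=\frac{n-1}{n}\,\frac{\U_1\{w(X)w(X')f\}}{(\Pn w)^2}+o_p(1)
=\E_2f+o_p(1).
\]
Take $f=D(1-D')I$ and $f=D(1-D')$, and divide.
\end{proof}

\subsection{Proof of Double Robustness and Asymptotic Normality}
\label{app:acw}

\begin{proof}[Proof of Theorem~\ref{thm:acw}]
\emph{Step 1: linearization.} Fix $r$ and omit it from the notation. Put
$f_\theta=a_\theta\{k_\theta-t(\theta^*)\}$. Then, exactly,
\begin{equation}\label{eq:ratio}
T-t(\theta^*)=\frac{\U f_{\hat\theta}}{\U a_{\hat\theta}}.
\end{equation}
The mean $\E f_\theta=(\E a_\theta)\{t(\theta)-t(\theta^*)\}$ vanishes at
$\theta^*$ and has gradient $u\dot t$ there. By (C2),
$\hat\theta-\theta^*=O_p(n^{-1/2})$. So (C1) gives
\[
\U f_{\hat\theta}=\U f_{\theta^*}+u\dot t\,(\hat\theta-\theta^*)+o_p(n^{-1/2}),
\qquad
\U a_{\hat\theta}=\U a_{\theta^*}+o_p(1).
\]
The kernels $a_{\theta^*}$ and $f_{\theta^*}$ are square integrable, by (C3)
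and the bound $|f_{\theta^*}|\le2a_{\theta^*}$. By Lemma~\ref{lem:pair},
$\U a_{\theta^*}\to u$, and $\U f_{\theta^*}$ is $u$ times the sample mean of
$\ell$, up to $O_p(1/n)$. (For $r=2$ we use $1/m=O(1/n)$.) Substituting these
facts and (C2) into \eqref{eq:ratio} yields
\begin{equation}\label{eq:linear}
T_r-t_r(\theta^*)=\Pn\psi_r+\Qm\chi_r+o_p(n^{-1/2}),\qquad r=1,2.
\end{equation}

\emph{Step 2: centering.} Define the weighted and target means over
case--control pairs,
\[
W_\lambda f=\frac{\E_1(a_{1,\theta}f)}{\E_1a_{1,\theta}},
\qquad
W_Qf=\E_2(f\mid D=1,D'=0).
\]
Conditioning on the covariates replaces $I$ by $p$ in both. Thus
$t_1(\theta)=W_\lambda(p-p_\beta)$, $t_2(\theta)=W_Qp_\beta$ and
$\tau_0=W_Qp$, so that
\begin{equation}\label{eq:bias}
t_1(\theta)+t_2(\theta)-\tau_0=(W_\lambda-W_Q)(p-p_\beta).
\end{equation}
At $\theta^*$ the right side is zero. Under (a) the second factor vanishes,
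and under (b) the first does, by \eqref{eq:density}.

\emph{Step 3: the limit.} Add the two expansions \eqref{eq:linear} and use
Step~2 to obtain the stated representation. Its two sample means are
independent and have centered, square-integrable summands. By the central
limit theorem, $\sqrt n(\ACW-\tau_0)$ has a centered normal limit with
variance
\[
P(\psi_1+\psi_2)^2+\rho\,Q(\chi_1+\chi_2)^2=v_1+v_2+2\kappa.\qedhere
\]
\end{proof}

\section{Additional Results on the Hypotheses and the Variance}
\label{app:extra}

\subsection{The Original Hypotheses Imply (C1)--(C3)}\label{app:conditions}

Theorem~2 of \citet{Liu2025} assumes the regularity conditions listed in
their Lemma~S3, for the kernels
$l_r=\tau a_{r,\theta}-a_{r,\theta}k_{r,\theta}$. In our notation, these
conditions are as follows.
\begin{itemize}
\item[(i)] The process $(\U_r-\E_r)l_r$, multiplied by the square root of the
sample size, is stochastically equicontinuous in $(\tau,\theta)$.
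\item[(ii)] $\E_rl_r$ is continuously differentiable in $(\tau,\theta)$.
\item[(iii)] $\hat\theta$ is a consistent root of $\Pn h_\theta=0$, and
$\theta^*$ is the unique root of $Ph_\theta=0$. Moreover,
$P|h_{\theta^*}|^2<\infty$, the matrix $P\dot h_{\theta^*}$ is finite and
nonsingular, and $\Pn(\dot h_\theta-\dot h_{\theta^*})=o_p(1)$ uniformly over
shrinking neighborhoods of $\theta^*$.
\end{itemize}
The $\lambda$-block of $h$ is $w_\lambda(g-\tilde g)$, with $\tilde g$
treated as fixed.

Since $l_r$ is affine in $\tau$, applying (i) and (ii) at two values of
$\tau$ gives (C1). By (iii) and the mean value theorem in each coordinate,
\[
0=\Pn h_{\theta^*}+\{P\dot h_{\theta^*}+o_p(1)\}(\hat\theta-\theta^*).
\]
This gives (C2) with $\xi=-(P\dot h_{\theta^*})^{-1}h_{\theta^*}$ and
$\eta=0$. Finally, $w_{\lambda^*}$ is bounded where $|g-\tilde g|\le1$ and is
at most $|h_{\theta^*}|$ elsewhere, which gives (C3). Their further
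equicontinuity assumption on the weights is not needed.

\subsection{Proofs of the Propositions}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Let $\omega_\delta=\sup_{|\theta-\theta^*|\le\delta}
|\dot f_\theta-\dot f_{\theta^*}|$. By dominated convergence,
$\E\omega_\delta\to0$ as $\delta\to0$. For $|\theta-\theta^*|\le\delta$,
\[
|f_\theta-f_{\theta^*}-\dot f_{\theta^*}(\theta-\theta^*)|
\le\omega_\delta\,|\theta-\theta^*|.
\]
Taking expectations proves differentiability. The same bound shows that, when
$|\hat\theta-\theta^*|\le\delta$,
\[
|(\U-\E)(f_{\hat\theta}-f_{\theta^*})|
\le\bigl\{|(\U-\E)\dot f_{\theta^*}|+\U\omega_\delta+\E\omega_\delta\bigr\}
\,|\hat\theta-\theta^*|.
\]
The first term in braces is $o_p(1)$ by Lemma~\ref{lem:pair}. The other two
have total mean $2\E\omega_\delta$, so Markov's inequality makes them
arbitrarily small in probability as $\delta\to0$. Since
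$\hat\theta-\theta^*=O_p(n^{-1/2})$, (C1) follows.

For \eqref{eq:normal}, shrink $B$ so that the variances stay away from zero.
The functions $\Phi'(z)$ and $z\Phi'(z)$ are bounded, so
$|\dot p_\beta|\le C(1+H+H')$ for a constant $C$. The derivatives of the
cohort kernels are then bounded by a multiple of
$\bar w\bar w'(1+|g|+|g'|+H+H')$, and those of the RWD kernels by a multiple
of $1+H+H'$. Both bounds are integrable by hypothesis.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mle}]
Here $t_1(\lambda,\beta^*)=0$ for all $\lambda$ near $\lambda^*$, and $t_2$
does not involve $\lambda$. Hence
\[
\chi_1=0,\qquad
\psi_1=\ell_1+(\partial_\beta t_1)J^{-1}s,\qquad
\psi_2=(\partial_\beta t_2)J^{-1}s.
\]
Use the definition of $\ell_1$, then $\E(s\mid X,D)=0$, and then
differentiation under the integral sign:
\[
P(\ell_1s^\top)=W_{\lambda^*}\{(I-p)(s+s')^\top\}
=W_{\lambda^*}\{I(s+s')^\top\}=-\partial_\beta t_1.
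\]
Therefore $P(\psi_1s^\top)=0$. Since $\psi_2$ is linear in $s$, we get
$\kappa=0$.
\end{proof}

\subsection{A Correct Mean Alone Is Not Enough}\label{app:mean}

Let $X\in\{-1,0,1\}$ be uniform under $Q$ and have probabilities
$(1/4,1/2,1/4)$ under $P$. Let $Y=D+(1+X^2)\varepsilon$, where $D$ is uniform
on $\{0,1\}$, $\varepsilon$ is standard normal, and $X,D,\varepsilon$ are
independent. Take $g(X)=X$ and $\tilde g=0$, and use \eqref{eq:normal} with
$M(x,d;\beta)=\mu_d$. The mean model is correct, $\lambda^*=0$, and $p_\beta$
is constant in the covariates. By \eqref{eq:linear} and \eqref{eq:bias},
whose derivations use neither (a) nor (b), the limiting bias of $\ACW$ is
$(W_{\lambda^*}-W_Q)p$. This is positive, because $p(x,x')$ decreases
strictly in both $x^2$ and $x'^2$, while $P(X^2=1)<Q(X^2=1)$.

\end{document}
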